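\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\setpm}{\{-1,1\}}
\newcommand{\dvc}{d_{\mathrm{VC}}}
\newcommand{\gor}{\gamma_{\mathrm{ORT}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the VC bound for nearly orthogonal function classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gottlieb, Kontorovich and Mossel that
bounds the size of a nearly orthogonal subset of $\setpm^n$ in terms of its
VC-dimension. Most of the original proof is an analytic estimate for sums of
binomial coefficients. If one projects onto one more coordinate, that estimate
can be replaced by a one-line consequence of Pascal's rule and $t+1/t\ge2$.
The constant in the theorem improves from $100$ to $4$, and the extension to
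larger alphabets becomes shorter as well.
\end{abstract}

\section{Introduction and statement of results}

Many arguments in learning theory and empirical processes come down to counting
the members of a function class that are far from one another. For a class
$F\subseteq\setpm^n$, the usual distance is
\begin{equation}\label{eq:rho}
\rho(x,y)=\frac1n\,\bigl|\{i: x_i\ne y_i\}\bigr|.
\end{equation}
With no assumption on distances, Sauer's lemma \cite{Sauer} states that every
$F\subseteq\setpm^n$ of VC-dimension at most $d$ satisfies
\begin{equation}\label{eq:sauer}
|F|\le\sum_{i=0}^d\binom ni.
\end{equation}

The dependence on $n$ disappears when distinct members of $F$ are at distance at
least $\eps$. Dudley \cite{Dudley} showed this by applying \eqref{eq:sauer} to a
random projection of $F$, and Haussler \cite{Haussler} obtained the bound
$e(d+1)(2e/\eps)^d$. (See \cite{HS} for a recent proof with exponent $3d$, and
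\cite{HWS} for asymptotic rates when $d$ is proportional to $n$.)

Gottlieb, Kontorovich and Mossel improved Haussler's bound for $\eps$ near
$\frac12$, that is, for nearly orthogonal vectors. Let $F$ have VC-dimension $d$,
where $1\le d\le n/2$, and let $\gamma$ be the largest absolute value of a
normalized inner product of two distinct members. Their main theorem
\cite[Theorem 3.1]{GKM} is
\begin{equation}\label{eq:gkm}
|F|\le100\cdot2^{d\beta(\gamma)},
\end{equation}
with $\beta$ defined in \eqref{eq:beta} through the binary entropy function $H$.
At $\gamma=0$ this grows like $4^d$, whereas the base in Haussler's bound is $4e$.

The purpose of this paper is to simplify the proof of \eqref{eq:gkm}. To locate
the difficulty, put $p=(1+\gamma)/2$ and $r=\lceil d\beta(\gamma)\rceil$. A
projection onto $r$ random coordinates merges two given members of $F$ with
probability at most $p^r$. By \eqref{eq:sauer} and the textbook estimate
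\begin{equation}\label{eq:textbook}
\sum_{i=0}^d\binom ri\le2^{rH(d/r)},
\end{equation}
it takes at most $p^{-r}$ values, so it merges two random members with
probability at least $p^r$. These two bounds coincide, and nothing follows about
$|F|$. The tie is broken in \cite[Lemma 7.1]{GKM} by improving
\eqref{eq:textbook} by a factor of $0.98$. That lemma is the bulk of the proof.
It uses Stirling's formula with error terms, a division into two ranges of $d$,
an anti-concentration estimate, subadditivity of entropy, and a Taylor expansion
of $H$. Such a factor can also be deduced from lower bounds on the probability
that a binomial variable exceeds its mean \cite{Doerr,Pinelis} (see also
\cite{GM}), but one then has to prove those bounds.

We break the tie in another way. The right-hand side of \eqref{eq:textbook},
unchanged, already bounds the corresponding sum in the \emph{next} row of
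Pascal's triangle:
\[
\sum_{i=0}^d\binom{r+1}i\le2^{rH(d/r)}\qquad(1\le d\le r/2).
\]
This is Lemma~\ref{lem:binom}. It is an equality at $r=2d$, and its proof is a
single chain of inequalities with no approximations and no cases. It lets us
sample one more coordinate for free, which lowers the merging probability of a
given pair to $p^{r+1}$. The result is Theorem~\ref{thm:main}, which is
\eqref{eq:gkm} with $4$ in place of $100$. It needs only a one-sided bound on the
inner products and no relation between $d$ and $n$. Sauer's lemma, which
\cite{GM,GKM} are not needed for, is the only result quoted in its proof.

The framework of projecting and counting collisions is that of \cite{GKM}, and
the count itself is the one behind Plotkin's bound \cite{Plotkin}. Pairing $t^j$
with $t^{-j}$, as we do in Lemma~\ref{lem:binom}, is a known way to save a factor
of two in Chernoff bounds in communication theory, commonly attributed to Jacobs
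\cite{Jacobs}. Our contribution is to observe that this pairing pays for one
extra coordinate, and that one extra coordinate suffices.

Finally, Theorem~\ref{thm:kary} recovers the $k$-ary bound
\cite[Theorem 4.1]{GKM}, with $12$ in place of $34$ and without the second
technical lemma of that paper. It is not used in the binary case.

\section{Definitions and notation}

Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For $x,y\in\setpm^n$, let
\[
\iprod xy=\frac1n\sum_{i=1}^nx_iy_i=1-2\rho(x,y),
\]
so that $x$ and $y$ agree on a fraction $(1+\iprod xy)/2$ of the coordinates.
Following \cite{GKM}, we let $\gor(F)$ be the maximum of $|\iprod xy|$ over
distinct $x,y\in F$.

Let $I=(i_1,\dots,i_s)\in[n]^s$ be a sequence of indices, with repetitions
allowed. Put
\[
x|_I=(x_{i_1},\dots,x_{i_s}),\qquad F|_I=\{x|_I:x\in F\}.
\]
The sequence $I$ is \emph{shattered} if $F|_I=\setpm^s$, and the VC-dimension
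$\dvc(F)$ is the greatest length of a shattered sequence. A shattered sequence
cannot repeat an index, so this is the usual notion. It is immediate that
$\dvc(F|_I)\le\dvc(F)$ for every $I$.

\section{The upper estimate for nearly orthogonal sets}

\subsection{Preliminaries: the exponent $\beta$}

The binary entropy $H(x)=-x\log x-(1-x)\log(1-x)$ increases continuously from $0$
to $1$ on $[0,\frac12]$. Hence for $0\le\gamma<1$ there is a unique
$\beta(\gamma)\ge2$ with
\begin{equation}\label{eq:beta}
H\!\left(\frac1{\beta(\gamma)}\right)=\log\frac2{1+\gamma}.
\end{equation}
For $\gamma=1$ the same equation gives $\beta=\infty$, and \eqref{eq:gkm} is
vacuous.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge1$ be an integer and let $0\le\gamma<1$. Suppose that
$F\subseteq\setpm^n$ has $\dvc(F)\le d$ and that $\iprod xy\le\gamma$ for all
distinct $x,y\in F$. Then
\[
|F|<4\cdot2^{d\beta(\gamma)}.
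\]
\end{theorem}

\noindent{\bf Remark:} The choice $d=\dvc(F)$, $\gamma=\gor(F)$ gives
\eqref{eq:gkm}.

\begin{proof}
Assume $m=|F|\ge1$, and put $p=(1+\gamma)/2$ and $r=\lceil d\beta(\gamma)\rceil$.
Since $d/r\le1/\beta(\gamma)\le\frac12$, we have $2^{H(d/r)}\le1/p$ by
\eqref{eq:beta}. So for every $I\in[n]^{r+1}$, Sauer's lemma and
Lemma~\ref{lem:binom} give
\[
\bigl|F|_I\bigr|\le\sum_{i=0}^d\binom{r+1}i\le2^{rH(d/r)}\le p^{-r}.
\]

Draw $I\in[n]^{r+1}$ and $x,y\in F$ uniformly and independently, and let $A$ be
the event $x|_I=y|_I$. Given $I$, the two projections are independent and
identically distributed on at most $p^{-r}$ values, so by the Cauchy--Schwarz
inequality $A$ has probability at least $p^r$. Given distinct $x$ and $y$, each
index of $I$ is independently a point of agreement with probability at most $p$,
so $A$ has probability at most $p^{r+1}$. As $x=y$ with probability $1/m$,
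\begin{equation}\label{eq:key}
p^r\le P(A)\le\frac1m+\Bigl(1-\frac1m\Bigr)p^{r+1}.
\end{equation}
Solving for $m$ and using $\frac12\le p<1$, we get
\[
m\le\frac{1-p^{r+1}}{p^r(1-p)}=1+\frac1p+\dots+\frac1{p^r}
<2^{r+1}<4\cdot2^{d\beta(\gamma)}.\qedhere
\]
\end{proof}

\section{Extension to $k$-ary alphabets}

Let $k\ge3$ and $0\le\gamma<1$. In \cite{GKM}, the role of the inner product on
$[k]^n$ is played by $\gamma_k(x,y)=1-\frac k{k-1}\rho(x,y)$, with $\rho$ as in
\eqref{eq:rho}. The condition $\gamma_k(x,y)\le\gamma$ says that the fraction of
coordinates on which $x$ and $y$ agree is at most
\[
p=\frac{1+(k-1)\gamma}k\in\Bigl[\frac1k,1\Bigr).
\]
The function $x\log k+H(x)$ increases from $0$ to $\log(k+1)$ on
$[0,\frac k{k+1}]$. The parameter $\delta=\delta(\gamma,k)$ of \cite{GKM} is the
point of this interval where it equals $\log(1/p)$. Thus
\begin{equation}\label{eq:delta}
p=k^{-\delta}\,2^{-H(\delta)}.
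\end{equation}
In place of Sauer's lemma we use the condition
\begin{equation}\label{eq:HL}
\bigl|F|_I\bigr|\le\sum_{i=0}^d\binom si k^i
\qquad\text{for all $s\ge1$ and $I\in[n]^s$}.
\end{equation}
By a theorem of Haussler and Long \cite[Corollary 3]{HL}, it holds whenever the
pseudo-dimension, graph dimension or GP-dimension of $F\subseteq[k]^n$ is at most
$d$. These are the three dimensions allowed in \cite[Theorem 4.1]{GKM}.

\begin{theorem}\label{thm:kary}
Suppose that $F\subseteq[k]^n$ satisfies \eqref{eq:HL} for an integer $d\ge1$, and
that $\gamma_k(x,y)\le\gamma$ for all distinct $x,y\in F$. Then
\[
|F|<12\,k^d\,2^{d/\delta(\gamma,k)}.
\]
\end{theorem}

\begin{proof}
Assume $m=|F|\ge1$ and put $r=\lceil d/\delta\rceil$. It is enough to show that
$m\le3k^d2^{r+1}$. If $\bigl|F|_I\bigr|\le N$ for all $I\in[n]^{r+1}$, then
\eqref{eq:key} holds, by the same argument, with $1/N$ on the left. Equivalently,
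\begin{equation}\label{eq:keyk}
m\,(1-Np^{r+1})\le N(1-p^{r+1}).
\end{equation}

If $\delta\le\frac12$, put $q=2^{H(\delta)}\le2$. By \eqref{eq:HL} and
Lemma~\ref{lem:binom} we may take $N=k^dq^r$. From \eqref{eq:delta} we have
$p\le1/q$ and $Np^r=k^{d-\delta r}\le1$. Hence \eqref{eq:keyk} gives
\[
m\le N\sum_{j=0}^rp^j\le k^d\sum_{j=0}^rq^{r-j}<k^d2^{r+1}.
\]

If $\delta>\frac12$, take $N=\sum_{i=0}^d\binom{r+1}ik^i\le k^d2^{r+1}$ and put
$t=\delta/(k(1-\delta))$. Then $1+kt=1/(1-\delta)$, and \eqref{eq:delta} reads
$p=(1-\delta)t^\delta$. Since $1\le kp=\delta t^{\delta-1}$, we have
$t^{1-\delta}\le\delta\le e^{\delta-1}$, so $t\le1/e$. The binomial theorem now
yields
\[
Np^{r+1}\le t^{-d}(1+kt)^{r+1}p^{r+1}=t^{\delta(r+1)-d}\le t^\delta
<e^{-1/2}<\tfrac23,
\]
and \eqref{eq:keyk} gives $m\le3N$.
\end{proof}

\section{Technical Lemma}

It remains to prove the inequality that supplied the extra coordinate.

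\begin{lemma}\label{lem:binom}
For integers $d$ and $r$ with $1\le d\le r/2$,
\[
\sum_{i=0}^d\binom{r+1}i\le2^{rH(d/r)}.
\]
\end{lemma}

\noindent{\bf Remark:} When $r=2d$, both sides equal $4^d$.

\begin{proof}
For any $t>0$,
\[
\sum_{i=0}^d\binom{r+1}i
=\sum_{|j|\le d}\binom r{d-|j|}
\le\sum_{|j|\le d}\binom r{d-|j|}t^j
\le\sum_{|j|\le d}\binom r{d+j}t^j
\le\frac{(1+t)^r}{t^d}.
\]
The four steps use, in order: Pascal's rule; the inequality $t^j+t^{-j}\ge2$; the
fact that $d+j$ is at least as close to $r/2$ as $d-|j|$ is; and the binomial
theorem. At $t=d/(r-d)$ the last expression equals
$r^r/\bigl(d^d(r-d)^{r-d}\bigr)=2^{rH(d/r)}$.
\end{proof}

\end{document}
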